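# Heavy-tailed kernels for density estimation with a known number of modes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The critical bandwidth is the smallest bandwidth for which a kernel density estimate has at most a prescribed number of modes. It is studied here for positive densities on $\mathbb R^d$ with two bounded continuous derivatives, finitely many critical points, all nondegenerate, and a monotonicity property at infinity that is automatic when $d=1$. Kernels are continuous, radial, nonincreasing and ultimately convex. Some such kernel makes the estimator consistent if and only if the density has a finite moment of order $d+1$. For tails of exponential type that meet a mild slope condition, the Student kernel with two degrees of freedom gives the correct number of modes and, up to logarithmic factors, the optimal rate $n^{-2/(d+4)}$. This covers finite Gaussian mixtures with nondegenerate critical points, for which the Gaussian kernel gives no polynomial rate. At the normal density, a kernel can reach the optimal exponent only if it decays like $|x|^{-d-2+o(1)}$, and no kernel reaches the rate $n^{-2/(d+4)}$ exactly. Exact exponents are also found for Student kernels with more than one degree of freedom, when the tails of the density are regular and light enough.

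**Keywords:** Critical bandwidth, Kernel density estimator, Mode, Rate of convergence, Student kernel

## 1. Introduction

The estimator of Rosenblatt (1956) and Parzen (1962) requires two choices, a kernel $K$ and a bandwidth $h>0$. Given independent copies $X_1,\dots,X_n$ of a random vector $X$ with density $f$ on $\mathbb R^d$, it is
$$\hat f_{K,h}(x)=\frac1n\sum_{i=1}^nK_h(x-X_i),\qquad K_h(x)=h^{-d}K(x/h).\tag{1}$$
Suppose that the number $N(f)$ of modes of $f$ is known to be at most $k$. One can then smooth just enough to respect this information, by taking the critical bandwidth of Silverman (1981):
$$h_{crit}=\min\{h>0:\ N(\hat f_{K,h})\le k\},\qquad \hat f_{crit}=\hat f_{K,h_{crit}}.\tag{2}$$
Once the kernel is fixed, nothing remains to be tuned.

Most of the theory concerns univariate densities with compact support that fall steeply to zero at both ends. In that setting $h_{crit}$ has the optimal order $n^{-1/5}$ for the Gaussian kernel (Silverman (1983); Mammen et al. (1992)). Hall et al. (2004) obtain the same order for a variant of (2) with smooth compactly supported kernels. Coudret et al. (2012) compare kernels from the point of view of estimation. They prove that $\hat f_{crit}$ is consistent for the Gaussian kernel and that $h_{crit}$ increases with $n$ for the uniform kernel. They recommend the estimator for mixture models, while observing that their theorem does not apply to the Gaussian mixture in their simulations. Consistency under modality constraints is also studied by Futschik and Isogai (2006).

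The difficulty with unbounded support is that sparse observations create false modes in the tails. Geshkovski et al. (2024) count and locate these modes for the Gaussian kernel and normal data. Hall and Ooi (2004) consider the control of shape by a single bandwidth to be often impractical for this reason. The usual responses are to count modes on a compact interval only (Hall and York (2001)), to reweight or move the data (Hall and Huang (2002); Hall and Kang (2005)), or to use another type of estimator (Polonik (1995); Davies and Kovac (2004)).

This paper keeps rule (2), counts modes on the whole of $\mathbb R^d$, and determines what the choice of kernel can achieve. For the kernels and densities described in Section 2.1, there are three main conclusions.

- A kernel that makes $\hat f_{crit}$ consistent exists if and only if $\mathbb E|X|^{d+1}<\infty$. On the line, the condition is a finite variance.
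- For tails of exponential type, and under a mild slope condition, the Student kernel with two degrees of freedom gives the rate $n^{-2/(d+4)}$ up to logarithms. This is the optimal rate for twice differentiable densities (Stone (1980)).
- The tail of this kernel is forced: at the normal density, no other order of decay gives the optimal exponent.

Here is a heuristic reason for the value two. If $K(x)$ decays like $|x|^{-d-\nu}$, the bulk of the sample gives the estimate a slope of order $h^\nu$ in the tails. For a light-tailed density, the random part of the gradient overtakes $\nabla f$ where $f$ is about $1/(nh^{d+2})$, and it is then of that same size. (For $d=1$, this is the inner edge of the belt of modes found by Geshkovski et al. (2024).) The false modes therefore disappear when $h^\nu$ exceeds $1/(nh^{d+2})$. At $h=n^{-1/(d+4)}$ this requires $\nu\le2$, whereas a bias close to $h^2$ requires $\nu\ge2$. An interplay between the tails of $K$ and those of $f$ is known, for a different reason, in likelihood cross-validation (Hall (1987)).

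Section 2 states the assumptions and results, Section 3 applies them to mixtures, and Section 4 concludes. The proofs are collected in Appendix A.

## 2. Estimating a positive density with $N(f)$ modes

For a continuous function $g$, let $N(g)$ be the supremum of the number of pairwise disjoint, nonempty, bounded open sets $U$ such that $\sup_Ug>\sup_{\partial U}g$. Each such set contains a local maximizer. Thus $N(g)$ is the number of local maximizers when there are finitely many, and a flat peak is counted once.

The inequality $N(g)>k$ survives small uniform perturbations of $g$, so the set in (2) is closed in $(0,\infty)$. For $n>k$ it is almost surely bounded away from $0$. If it is empty, we put $h_{crit}=\infty$ and $\hat f_{crit}=0$. Throughout, $k\ge1$ is fixed and
$$\bar F(r)=\mathbb P(|X|>r),\qquad u_n=n^{-1/(d+4)}.$$

### 2.1. Assumptions on the kernel and on the density

Every kernel in this paper is a probability density $K(x)=\kappa(|x|)$ that satisfies

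$(\mathcal K1)$ $\kappa$ is continuous and nonincreasing on $[0,\infty)$, and convex on some half-line.

On that half-line, $\kappa'$ is the right derivative. The Gaussian and Epanechnikov kernels satisfy $(\mathcal K1)$. One result also uses

$(\mathcal K2)$ $K$ is of class $\mathcal C^2$ with bounded first and second derivatives, $\kappa'<0$ on $(0,\infty)$, and there is a constant $C_K$ such that $2|\kappa'(2t)|\le|\kappa'(t)|\le C_K|\kappa'(2t)|$ for all large $t$.

Both conditions hold for the Student kernel with $\nu>0$ degrees of freedom,
$$K^{(\nu)}(x)=c_{d,\nu}\,(1+|x|^2)^{-(d+\nu)/2}.$$

The assumptions on $f$ are the following, for some $c_0\in(0,1]$ and $R_0>0$.

$(\mathcal H1)$ $f$ is positive and of class $\mathcal C^2$, and $f$, $\nabla f$ and $\nabla^2f$ are bounded.

$(\mathcal H2)$ $f$ has finitely many critical points, and $\nabla^2f$ is nonsingular at each of them.

$(\mathcal H3)$ $x\cdot\nabla f(x)\le-c_0|x|\,|\nabla f(x)|$ for $|x|\ge R_0$.

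$(\mathcal H4)$ $|x|\,|\nabla f(x)|\ge c_0f(x)$ for $|x|\ge R_0$.

To identify exponents, we use one of two descriptions of the tail.

$(\mathcal T_\beta)$, $0<\beta<\infty$: $f(x)\asymp|x|^{-d-\beta}$ and $|\nabla f(x)|=O(f(x)/|x|)$ as $|x|\to\infty$.

$(\mathcal T_\infty)$: all moments of $X$ are finite, and $|\nabla\log f|$ is bounded by a polynomial in $|x|$.

*Remark 1.* For $d=1$, $(\mathcal H3)$ follows from $(\mathcal H1)$ and $(\mathcal H2)$, since $f$ is then monotone in each tail. Assumption $(\mathcal H4)$ excludes nearly flat stretches in the tails. It is needed only for upper bounds on rates.

### 2.2. The size of the bandwidth and the size of the error

For a general kernel, $h\mapsto N(\hat f_{K,h})$ need not be monotone. A lower bound on $h_{crit}$ must therefore exclude all smaller bandwidths simultaneously.

**Proposition 1.** *Assume $(\mathcal K1)$ and $(\mathcal H1)$. Then $\mathbb P(h_{crit}\ge n^{-1/(d+2)})\to1$. If moreover $\int|v|K(v)\,dv<\infty$, then $u_n/h_{crit}=O_P(1)$.*

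Appendix A.2 contains the proof. To pass from the bandwidth to the error, put
$$b(h)=\int\min(1,h^2|v|^2)K(v)\,dv,\qquad b(\infty)=1.$$
This function is nondecreasing, tends to $0$ with $h$, and is at least a constant times $\min(1,h^2)$. For $K^{(\nu)}$ and $h\to0$, it has order $h^{\min(\nu,2)}$ if $\nu\ne2$, and $h^2\log(1/h)$ if $\nu=2$.

**Proposition 2.** *Assume $(\mathcal K1)$ and $(\mathcal H1)$. There are constants $c,C>0$ and random variables $Z_n=O_P(n^{-1/2})$ with the following properties.*

*(i) With probability tending to one, for all finite $h\ge n^{-1/(d+2)}$,*
$$\|\hat f_{K,h}-f\|_\infty\le C\,b(h)+C\sqrt{\log n/(nh^d)}.$$

*(ii) For all $h\in(0,\infty]$ and $p\in\{1,\infty\}$, $\ \|\hat f_{K,h}-f\|_p\ge c\,b(h)-Z_n$.*

Appendix A.3 contains the proof. For any probability density $g$,
$$\|g-f\|_1=2\int(f-g)_+\le2\int\min(f,\|g-f\|_\infty).\tag{3}$$
By (3) and the two propositions, the statements $\|\hat f_{crit}-f\|_1\to0$, $\|\hat f_{crit}-f\|_\infty\to0$ and $h_{crit}\to0$, each in probability, are equivalent. We call $\hat f_{crit}$ *consistent* when they hold.

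### 2.3. Consistency of $\hat f_{crit}$

**Theorem 1.** *Let $f$ satisfy $(\mathcal H1)$–$(\mathcal H3)$, and let $k\ge N(f)$.*

*(i) If $K$ satisfies $(\mathcal K1)$ and $(\mathcal K2)$, then $\hat f_{crit}$ is consistent if and only if $\bar F(r)=o(|\kappa'(r)|)$ as $r\to\infty$. For $K^{(\nu)}$, this condition reads $r^{d+1+\nu}\bar F(r)\to0$.*

*(ii) There exists a kernel satisfying $(\mathcal K1)$ for which $\hat f_{crit}$ is consistent if and only if $\mathbb E|X|^{d+1}<\infty$.*

Appendix A.4 contains the proof. The kernel constructed for (ii) depends on the tail of $f$. If some moment of order greater than $d+1$ is finite, a Student kernel suffices.

### 2.4. Rates of convergence

A light-tailed kernel forces a large bandwidth, even when $f$ has light tails.

**Proposition 3.** *Assume $(\mathcal K1)$, $(\mathcal H1)$, $(\mathcal H3)$ and $(\mathcal T_\infty)$, and let $\varepsilon>0$. If $\kappa(t)=O(t^{-d-\nu})$ for some $\nu>0$, then*
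$$\mathbb P\big(h_{crit}\ge n^{-1/(d+2+\nu)-\varepsilon}\big)\to1.$$
*If $\kappa$ decays faster than every power, as the Gaussian kernel does, then $\mathbb P(\|\hat f_{crit}-f\|_p\ge n^{-\varepsilon})\to1$ for $p\in\{1,\infty\}$.*

Appendix A.5 contains the proof. The kernel $K^{(2)}$, which is $\frac12(1+x^2)^{-3/2}$ on the line, removes this obstruction.

**Theorem 2.** *Let $f$ satisfy $(\mathcal H1)$–$(\mathcal H4)$ and $\mathbb E\exp(c|X|^\alpha)<\infty$ for some $c,\alpha>0$. Let $K=K^{(2)}$, $k\ge N(f)$ and $q=\frac1\alpha+\frac1{d+4}$. Then $u_n/h_{crit}=O_P(1)$, $h_{crit}=O_P(u_n(\log n)^q)$, and*
$$\|\hat f_{crit}-f\|_\infty=O_P\big(n^{-\frac2{d+4}}(\log n)^{2q+1}\big),\qquad
\|\hat f_{crit}-f\|_1=O_P\big(n^{-\frac2{d+4}}(\log n)^{2q+1+d/\alpha}\big).$$
*With probability tending to one, $N(f)\le N(\hat f_{crit})\le k$. Each local maximizer of $f$ lies within $O_P(u_n(\log n)^{\max(q,1/2)})$ of a local maximizer of $\hat f_{crit}$, and likewise for local minimizers.*

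Appendix A.6 contains the proof. The next result gives exact exponents for a range of Student kernels and tails.

**Theorem 3.** *Let $K=K^{(\nu)}$ with $\nu>1$. Let $f$ satisfy $(\mathcal H1)$–$(\mathcal H4)$ and $(\mathcal T_\beta)$ with $d+1+\nu<\beta\le\infty$, and let $k\ge N(f)$. Put $\gamma=\min(\gamma_1,\gamma_2,\gamma_3)$, where*
$$\gamma_1=\frac1{d+4},\qquad\gamma_2=\frac{1-\nu/\beta}{d+2+\nu},\qquad\gamma_3=\frac1{d+1+\nu}-\frac1\beta .$$
*Then*
$$h_{crit}=n^{-\gamma+o_P(1)},\qquad\|\hat f_{crit}-f\|_\infty=n^{-\gamma\min(\nu,2)+o_P(1)}.$$

Appendix A.7 contains the proof.

*Remark 2.* The three exponents correspond to three sources of false modes: fluctuations near a true mode ($\gamma_1$), random clusters in the tails ($\gamma_2$), and isolated extreme observations ($\gamma_3$).

*Remark 3.* The proofs of Theorems 2 and 3 show that, with probability tending to one, $N(\hat f_{K,h})\le k$ for *every* $h$ between the upper bound obtained for $h_{crit}$ and a constant $h_0=h_0(f,K)$. A dichotomous search on $(0,h_0]$ may miss $h_{crit}$, because monotonicity can fail. Its limit nevertheless obeys the same bounds and gives the same rates.

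### 2.5. Comparison with the other kernels

**Theorem 4.** *Let $f$ be the standard normal density on $\mathbb R^d$, let $K$ satisfy $(\mathcal K1)$, and let $p\in\{1,\infty\}$.*

*(i) If $\|\hat f_{crit}-f\|_p=O_P(n^{-2/(d+4)+\varepsilon})$ for every $\varepsilon>0$, then $\kappa(t)=t^{-d-2+o(1)}$ as $t\to\infty$.*

*(ii) The sequence $n^{2/(d+4)}\|\hat f_{crit}-f\|_p$ is not bounded in probability.*

Appendix A.8 contains the proof. Thus no change of kernel within $(\mathcal K1)$ can replace the logarithmic factors of Theorem 2 by constants.

## 3. Application to mixture densities

Consider a component density $g$ for which there are $\theta\ge0$ and $c,C>0$ such that, for large $|x|$,
$$-x\cdot\nabla g(x)\ge c|x|^\theta g(x),\qquad|\nabla g(x)|\le C|x|^{\theta-1}g(x).$$
Differentiation shows that this holds with $\theta=2$ for any nonsingular normal density, with $\theta=1$ for a univariate logistic density, and with $\theta=0$ for a Student density with any location and nonsingular scatter matrix. For a given $\theta$, both inequalities pass to finite mixtures, and together they imply $(\mathcal H3)$ and $(\mathcal H4)$. These mixtures satisfy $(\mathcal H1)$, and their critical points lie in a compact set. So $(\mathcal H2)$ only asks that the critical points be nondegenerate, which we assume in this section.

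Gaussian and logistic mixtures satisfy $(\mathcal T_\infty)$, and Theorem 2 applies to them with $\alpha=2$ and $\alpha=1$ respectively. On the line, Proposition 3 and Theorem 3 give the following comparison, up to factors $n^{o_P(1)}$.

| Kernel | $h_{crit}$ | Uniform error |
|---|---|---|
| Student, $\nu=3/2$ | $n^{-1/5}$ | $n^{-3/10}$ |
| Student, $\nu=2$ | $n^{-1/5}$ | $n^{-2/5}$ |
| Student, $\nu=3$ | $n^{-1/6}$ | $n^{-1/3}$ |
| Student, $\nu=5$ | $n^{-1/8}$ | $n^{-1/4}$ |
| Gaussian or Epanechnikov | no polynomial decay | no polynomial decay |

Theorem 2 also gives a rate for the antimodes, on which the health indicator for oysters of Coudret et al. (2012) is based.

A Student mixture satisfies $(\mathcal T_\beta)$, where $\beta$ is the smallest number of degrees of freedom among its components. By Theorem 1, the kernel $K^{(\nu)}$ gives consistency exactly when $\nu<\beta-d-1$. No kernel satisfying $(\mathcal K1)$ does so when $\beta\le d+1$.

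## 4. Concluding remarks

The Gaussian kernel is traditionally paired with the critical bandwidth because it makes the number of modes monotone on the line. For the light-tailed densities of Section 3, this choice rules out every polynomial rate of convergence. With $K^{(2)}$ instead, knowledge of the number of modes is enough to select a nearly optimal bandwidth, in any dimension.

The results are asymptotic and concern a fixed positive density with nondegenerate critical points. The powers of $\log n$ in Theorem 2 have not been optimized, and Theorem 4 shows only that some unbounded factor is needed. The best such factor, and the behavior of the estimator in samples of moderate size, remain to be determined.

## Appendix A. Proofs

### A.1. Notation and tools

The constants $c$ and $C$, and those hidden in $\lesssim$ and $\asymp$, may depend on $d$, $k$, $K$ and $f$. We write $P$ for the law of $X$, $P_n$ for the empirical measure, and $B(z,\rho)$ for an open ball. We also put $\ell=\log n$, $\hat f_h=\hat f_{K,h}$ and $f_h=K_h*f$.

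Fix $t_0\ge1$ such that $\kappa$ is convex on $[t_0,\infty)$. Fix $a\in(0,1]$ with $\kappa(a)>0$, and $L\ge2t_0$ with $\kappa((L-1)/2)\le\kappa(a)/2$. Convexity gives
$$|\kappa'(t)|\le2\kappa(t/2)/t\qquad(t\ge2t_0).\tag{4}$$
For $\rho\ge2t_0h$, split $K_h$ into its part above the level $h^{-d}\kappa(\rho/h)$ and its truncation at that level, which is Lipschitz. This yields
$$\nabla f_h(x)=\int_{|v|<\rho}\big(K_h(v)-h^{-d}\kappa(\rho/h)\big)\nabla f(x-v)\,dv+\int_{|v|>\rho}\nabla K_h(v)f(x-v)\,dv.\tag{5}$$
Since $\kappa$ is nonincreasing, we also have, for all $z$, $\rho$ and $H$,
$$f_{8H}(z)\le\sup_{B(z,2\rho)}f+(8H)^{-d}\kappa\big(\rho/(4H)\big).\tag{6}$$

Under $(\mathcal H3)$, put $\delta=c_0/12$. For a unit vector $e$ and $|y|\ge R_0$,
$$e\cdot\nabla f(y)\le-\big(c_0-\big|e-y/|y|\big|\big)\,|\nabla f(y)|.\tag{7}$$
Recall that $\big|y/|y|-x/|x|\big|\le2|y-x|/|x|$. Let $|x|$ be large and $w\in B(3x/4,\delta|x|)$. The direction of $x-w$ is within $8\delta$ of $x/|x|$. Every point $y$ of the segment $[w,x]$ has $|y|>2|x|/3$ and a direction within $3\delta$ of $x/|x|$. By (7), $f(w)\ge f(x)$. Integrating over $w$ gives
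$$f(x)\lesssim|x|^{-d}\,\bar F(2|x|/3)\qquad\text{for large }|x|.\tag{8}$$

Let $\mathcal C$ be the Vapnik–Chervonenkis class formed by the open balls and their intersections with open half-spaces. We use four known inequalities.

**Theorem A.**

*(i) (Relative Vapnik–Chervonenkis inequality; Boucheron et al. (2005), Theorem 5.1.) For some constant $C_d$, the event*
$$\Omega_n=\Big\{|P_n(A)-P(A)|\le C_d\big(\sqrt{P(A)\ell/n}+\ell/n\big)\text{ for all }A\in\mathcal C\Big\}$$
*has probability tending to one.*

*(ii) (Van der Vaart and Wellner (1996), first inequality of Theorem 2.14.1, combined with binomial moment bounds.) If $Y_1,\dots,Y_m$ are independent with law $Q$ and $B'$ is a ball, then*
$$\Big\|\sup_{\text{balls }B\subset B'}\Big|\sum_{i=1}^m\big(\mathbf 1_B(Y_i)-Q(B)\big)\Big|\Big\|_{L^{12}}\le C_d\big(1+\sqrt{mQ(B')}\big).$$

*(iii) (Slud (1977).) If $S$ is binomial $(n,p)$ with $0<p\le1/4$ and $t\in[np,n]$ is an integer, then $\mathbb P(S\ge t)\ge1-\Phi\big((t-np)/\sqrt{np(1-p)}\big)$, where $\Phi$ is the standard normal distribution function.*

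*(iv) (Daniels (1945).) For $\lambda>1$, with probability at least $1-1/\lambda$, we have $P_n\{|y|>r\}\le\lambda\bar F(r)$ for all $r$.*

Call $\psi$ a *$\mathcal C$-mixture* if it is an integral of indicators of sets of $\mathcal C$ with respect to a finite measure. By the Cauchy–Schwarz inequality, on $\Omega_n$ and for all $x$ and $h$,
$$\Big|\int\psi\Big(\frac{x-y}h\Big)(P_n-P)(dy)\Big|\lesssim\sqrt{\frac\ell n\,\mathbb E\,\psi\Big(\frac{x-X}h\Big)}+\frac\ell n .\tag{9}$$
The constant depends only on $d$ and the total mass of the mixing measure. The kernel is a $\mathcal C$-mixture, since $K(v)=\int\mathbf 1\{|v|<s\}\,\mu(ds)$ with $\mu=-d\kappa$.

### A.2. Proof of Proposition 1

Two lemmas produce modes for a whole range of bandwidths at once. The first uses isolated observations.

**Lemma 1.** *Assume $(\mathcal K1)$ and $(\mathcal H1)$, and let $n>k$ and $0<H\le1$. Then $\mathbb P(h_{crit}\le H)\lesssim nH^d$. If $(\mathcal H3)$ also holds, then for all $r$ larger than a constant,*
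$$\mathbb P(h_{crit}\le H)\lesssim\frac1{n\bar F(r)}+n\Big|\kappa'\Big(\frac r{8H}\Big)\Big|+n\,r^{-d}\bar F(r/2).\tag{10}$$

*Proof.* Let $\omega(t)=\kappa(0)$ for $t<2L$ and $\omega(t)=L|\kappa'(t/2)|$ for $t\ge2L$. By (4) and the choice of $L$, the function $\omega$ is nonincreasing and $\int\omega(|v|)\,dv<\infty$. Moreover $|K(v+w)-K(v)|\le\omega(|v|)$ whenever $|w|\le L$.

Call $X_i$ isolated if $T_i=\sum_{j\ne i}\omega(|X_j-X_i|/H)<\kappa(0)/2$. In that case, for all $h\le H$ and $|x-X_i|=Lh$,
$$nh^d\big(\hat f_h(X_i)-\hat f_h(x)\big)\ge\kappa(0)-\kappa(L)-T_i>0 .$$
An isolated point is at distance at least $2LH$ from all other observations. The balls $B(X_i,Lh)$ around isolated points are therefore disjoint, and $k+1$ isolated points force $h_{crit}>H$.

By Markov's inequality,
$$\mathbb P(X_i\text{ is not isolated}\mid X_i=y)\lesssim n\int\omega(|x-y|/H)f(x)\,dx.$$
This is $O(nH^d)$. Applying it to $i=1,\dots,k+1$ proves the first assertion.

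For $|y|>r$, split the integral at $|x-y|=r/4$ and use (8) on the inner part. The conditional probability is then $O(\vartheta)$, where $\vartheta$ is the sum of the last two terms of (10). Put $\Lambda=n\bar F(r)$. We may assume $\Lambda\ge4k$, since otherwise (10) is trivial. By Chebyshev's inequality, at least $\Lambda/2$ observations have norm greater than $r$, except with probability $4/\Lambda$. By Markov's inequality, fewer than $\Lambda/4$ of them fail to be isolated, except with probability $O(\vartheta)$. This leaves more than $k$ isolated points. $\square$

The second lemma uses random clusters in a region where $f$ is nearly flat relative to the noise.

**Lemma 2.** *Assume $(\mathcal K1)$ and $(\mathcal H1)$, and let $C_1\ge1$. There are $H_0>0$ and $C=C(C_1)$ with the following property. Let $z\in\mathbb R^d$, $\rho>0$, $\tau>0$ and $0<H\le H_0$. Put $\sigma^2=nH^d\tau$ and $M_0=\min(n,\rho/H)$, and suppose that $M_0\ge2$. Assume*

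*(a) $\tau/C_1\le f\le C_1\tau$ on $B(z,2\rho)$, $\ f_{8H}(z)\le C_1\tau$, and $\sigma^2\ge1/C_1$,*

*together with one of the conditions*

*(b) $nH^{d+1}|\nabla f_h|\le C_1\sigma$ on $B(z,\rho/2)$ for all $h\in[H,2H]$;*

*(b′) $|\nabla f|\le C_1\tau/\rho$ on $B(z,2\rho)$, and $\sigma\le C_1\rho/H$.*

*Then*
$$\mathbb P\big(N(\hat f_h)\le k\text{ for some }h\in[H,2H]\big)\le C(\log M_0)^{-2}.$$

*Proof.* Constants may depend on $C_1$. We may assume that $M_0$, and hence $n$, is large.

*Step 1: (a) and (b′) imply (b) with a larger constant.* Apply (5) at $x\in B(z,\rho/2)$. The first term is at most $C_1\tau/\rho$. In the second, $y=x-v$ satisfies $|y-z|\le2|v|$, so (4) gives
$$|\nabla K_h(v)|\le2\rho^{-1}H^{-d}\kappa\big(|y-z|/(8H)\big).$$
The second term is thus $O(f_{8H}(z)/\rho)=O(\tau/\rho)$. Hence $nH^{d+1}|\nabla f_h(x)|\lesssim\sigma^2H/\rho\lesssim\sigma$.

*Step 2: cells with a surplus of observations.* Choose $M=\lfloor M_0/(8L)\rfloor$ disjoint balls $U_j=B(z_j,LH)$ whose closures lie in $B(z,\rho/2)$. Let $S_j$ be the number of observations in $B_j=B(z_j,aH)$, and let $m_j=nP(B_j)\asymp\sigma^2$. Since $f$ is bounded, $P(B_j)\le1/4$ when $H_0$ is small. Put
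$$A=(\log M)^{1/3},\qquad E_j=\{S_j\ge m_j+A\sigma\}.$$
We have $\lceil m_j+A\sigma\rceil\le n$, because $M\le n$ and $\sigma^2\lesssim n$. Since $\sigma\gtrsim1$, Theorem A(iii) gives
$$\mathbb P(E_j)\ge e^{-CA^2}\ge M^{-1/2}.\tag{11}$$

*Step 3: a surplus usually creates a mode.* Condition on the set of indices $i$ with $X_i\in B_j$, and suppose that $E_j$ holds. Put $\Delta=S_j-m_j\ge A\sigma$. The observations are now independent, with laws $P(\cdot\mid B_j)$ or $P(\cdot\mid B_j^c)$. For $x\in\partial U_j$ and $h\in[H,2H]$, let
$$\psi(y)=K\Big(\frac{z_j-y}h\Big)-K\Big(\frac{x-y}h\Big),\qquad\text{so that}\quad\sum_i\psi(X_i)=nh^d\big(\hat f_h(z_j)-\hat f_h(x)\big).$$
The conditional mean of this sum is
$$n\,\mathbb E\psi(X)+\Delta\big(\mathbb E[\psi(X)\mid X\in B_j]-\mathbb E[\psi(X)\mid X\notin B_j]\big).$$
On $B_j$ we have $\psi\ge\kappa(a)-\kappa((L-1)/2)\ge\kappa(a)/2$. The last expectation is $O(H^d)$, so its absolute value is at most $\kappa(a)/4$ when $H_0$ is small. By (b),
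$$|n\,\mathbb E\psi(X)|=nh^d|f_h(z_j)-f_h(x)|\lesssim\sigma\le\Delta/A .$$
The conditional mean is therefore at least $\kappa(a)\Delta/8$.

Let $W$ be the supremum, over $x$ and $h$, of the absolute difference between $\sum_i\psi(X_i)$ and its conditional mean. Write $K$ as a mixture of indicators of balls. Both $B(z_j,sh)$ and $B(x,sh)$ lie in $B'_s=B(z_j,(2s+L)H)$. Apply Theorem A(ii) separately to the observations inside and outside $B_j$, and then the Minkowski and Cauchy–Schwarz inequalities. The conditional $L^{12}$ norm of $W$ is at most a constant times
$$1+\sqrt{S_j}+\Big(n\int P(B'_s)\,\mu(ds)\Big)^{1/2}.$$
By Fubini's theorem,
$$\int P(B'_s)\,\mu(ds)=\int\kappa\Big(\frac{(|y-z_j|-LH)_+}{2H}\Big)f(y)\,dy .$$
The part of this integral over $B(z,2\rho)$ is $O(H^d\tau)$. Outside that ball, $|y-z_j|-LH\ge|y-z|/2$, so the remaining part is at most $(8H)^df_{8H}(z)=O(H^d\tau)$. The conditional norm of $W$ is thus $O(\sigma+\sqrt\Delta)=O(\Delta A^{-1/2})$.

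Call $j$ successful if $E_j$ holds and $W<\kappa(a)\Delta/16$. Then $\hat f_h(z_j)>\sup_{\partial U_j}\hat f_h$ for every $h\in[H,2H]$. By Markov's inequality,
$$\mathbb P(j\text{ is not successful}\mid E_j)\lesssim A^{-6}=(\log M)^{-2}.\tag{12}$$

*Step 4: counting.* Let $\Lambda=\sum_j\mathbb P(E_j)$, which is at least $\sqrt M$ by (11). The events $E_j$ are pairwise negatively correlated, because multinomial counts are negatively associated (Joag-Dev and Proschan (1983)). So at least $\Lambda/2$ of them occur, except with probability $4/\Lambda$. By (12) and Markov's inequality, fewer than $\Lambda/4$ occur without success, except with probability $O((\log M)^{-2})$. More than $\Lambda/4\ge k$ indices are then successful. $\square$

We will often use Lemma 2 in the following way. Suppose that, for every $H$ in an interval $I_n\subset[n^{-C},n^{-c}]$, its hypotheses hold with a common $C_1$ and with $\rho/H\ge n^c$. Since $I_n$ is covered by $O(\log n)$ intervals $[H,2H]$ with $H\in I_n$,
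$$\mathbb P(h_{crit}\in I_n)=O(1/\log n).\tag{13}$$

We now prove the proposition. By Lemma 1, $\mathbb P(h_{crit}\le\varepsilon n^{-1/d})\lesssim\varepsilon^d$. For $H\in[\varepsilon n^{-1/d},n^{-1/(d+2)}]$, conditions (a) and (b′) hold with $z=0$, $\rho=\tau=1$ and a constant $C_1$ that depends on $\varepsilon$. The first assertion follows from (13), since $\varepsilon$ is arbitrary.

For the second assertion, let $z$ be a maximizer of $f$. Consider $H=2^{-j}u_n$ with $j\ge1$ and $H\ge\frac12n^{-1/(d+2)}$. Take $\tau=1$ and $\rho=(nH^{d+2})^{-1/2}$. Then $\rho$ is bounded, (a) holds, and $M_0=\rho/H=2^{j(d+4)/2}$ for large $n$. Since $\nabla f(z)=0$, $\nabla^2f$ is bounded and $K$ has a first moment, we have $|\nabla f_h|\lesssim\rho+H\lesssim\rho$ on $B(z,\rho/2)$. As $nH^{d+1}\rho=\sigma$, condition (b) holds. Therefore
$$\limsup_n\mathbb P(h_{crit}\le2^{-J}u_n)\lesssim\sum_{j\ge J}j^{-2},$$
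which tends to $0$ as $J\to\infty$. $\square$

### A.3. Proof of Proposition 2

By the symmetry of $K$,
$$f_h(x)-f(x)=\tfrac12\int\big(f(x+hv)+f(x-hv)-2f(x)\big)K(v)\,dv .$$
Under $(\mathcal H1)$ this is $O(b(h))$, uniformly in $x$. Inequality (9) with $\psi=K$ bounds $\|\hat f_h-f_h\|_\infty$ and gives (i).

For (ii), let $\chi$, $\chi_n$ and $\chi_K$ be the characteristic functions of $P$, $P_n$ and $K$, and let $w$ be the standard normal density. The function $g(x)=\mathbb E\,e^{-|x-X|^2/2}$ is bounded and integrable. By Fubini's theorem,
$$\int g\,(f-\hat f_h)=\int\big(\chi(\xi)-\chi_n(\xi)\chi_K(h\xi)\big)\overline{\chi(\xi)}\,w(\xi)\,d\xi
\ge\int|\chi(\xi)|^2\big(1-\chi_K(h\xi)\big)w(\xi)\,d\xi-\int|\chi_n-\chi|\,w .$$
The last integral does not depend on $h$ and has expectation at most $n^{-1/2}$. On a small ball $B$ centered at $0$, the function $|\chi|^2w$ is bounded below, and
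$$\int_B\big(1-\cos(h\,\xi\cdot v)\big)\,d\xi\gtrsim\min(1,h^2|v|^2).$$
The first integral on the right is therefore at least $c\,b(h)$. Hölder's inequality gives (ii) for finite $h$. The case $h=\infty$ is immediate. $\square$

### A.4. Proof of Theorem 1

The next lemma shows that the tail of the kernel gives $f_h$ a slope. Put $s_h(r)=h^{-d-1}|\kappa'(r/h)|$.

**Lemma 3.** *Assume $(\mathcal K1)$, $(\mathcal K2)$, $(\mathcal H1)$ and $(\mathcal H3)$. There are $R,c>0$ such that, for $h\le1$, $r=|x|\ge R$ and $e=x/r$,*
$$-e\cdot\nabla f_h(x)\ge c\,s_h(r)+\frac{c_0}2\int_{|v|<\delta r}\big(K_h(v)-h^{-d}\kappa(\delta r/h)\big)|\nabla f(x-v)|\,dv .$$

*Proof.* Use (5) with $\rho=\delta r$. By (7), its first term contributes at least the displayed integral term. If $|y|\le r/2$, then $r/2\le|x-y|\le3r/2$ and $e\cdot(x-y)\ge r/2$, so
$$-e\cdot\nabla K_h(x-y)\ge\tfrac13s_h(3r/2).\tag{14}$$
The second term of (5) therefore contributes at least
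$$\tfrac13\big(1-\bar F(r/2)\big)s_h(3r/2)-\bar F(r/2)\,s_h(\delta r).$$
By $(\mathcal K2)$, $s_h(3r/2)\asymp s_h(\delta r)\asymp s_h(r)$, uniformly for $h\le1$ and large $r$. The lemma follows because $\bar F(r/2)\to0$. $\square$

Enlarge $R$ so that $R\ge\max(2R_0,1/\delta)$ and $B(0,R)$ contains all critical points of $f$. Under $(\mathcal H2)$ there is $\eta_0>0$ with the following property.

**(S)** *If $g\in\mathcal C^2$ and $|\nabla g-\nabla f|+\|\nabla^2g-\nabla^2f\|\le\eta_0$ on $\{|x|\le R\}$, then $g$ has at most $N(f)$ local maximizers in this set.*

Indeed, for small $\eta_0$, such a $g$ is strictly concave on a small ball around each local maximizer of $f$. It has a direction of positive curvature throughout a small ball around each other critical point. Its gradient does not vanish on the rest of the set.

By $(\mathcal H1)$, we can fix $h_0\le1$ such that, for every $h\le h_0$, the function $f_h$ satisfies the hypothesis of (S) with $\eta_0/2$.

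*Sufficiency in (i).* Fix $h\le h_0$ and $\lambda>1$. On the event of Theorem A(iv), inequality (14) gives, for large $r=|x|$,
$$-e\cdot\nabla\hat f_h(x)\ge\tfrac13\big(1-\lambda\bar F(r/2)\big)s_h(3r/2)-\lambda\bar F(r/2)\|\nabla K_h\|_\infty .$$
Since $h$ is fixed, $(\mathcal K2)$ and the hypothesis give $\bar F(r/2)=o(s_h(3r/2))$. The right side is thus positive for $r\ge R'$, where $R'\ge R$ is deterministic and does not depend on $n$.

On $\{|x|\le R'\}$, the uniform law of large numbers shows that the first two derivatives of $\hat f_h$ converge uniformly to those of $f_h$. By Lemma 3, $|\nabla f_h|$ is bounded below on $\{R\le|x|\le R'\}$. With (S), this gives $\liminf_n\mathbb P(N(\hat f_h)\le N(f))\ge1-1/\lambda$. Since $\lambda$ and $h$ are arbitrary, $h_{crit}\to0$ in probability.

*A consequence of consistency.* Now assume only $(\mathcal K1)$ of the kernel, and suppose that $\hat f_{crit}$ is consistent. Put $p_j=\bar F(2^j)>0$ and $g_j=|\kappa'(2^j)|$. Let $m\ge0$ be an integer and let $\Lambda\ge1$. Apply (10) with $r=2^j$, $H=2^{-m-3}$ and $n=\lceil\Lambda/p_j\rceil$:
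$$\mathbb P(h_{crit}\le2^{-m-3})\le C\Big(\frac1\Lambda+2\Lambda\frac{g_{j+m}}{p_j}+2\Lambda\,2^{-jd}\frac{p_{j-1}}{p_j}\Big).$$
The left side tends to $1$ as $j\to\infty$. Fix $\Lambda\ge4C$. We obtain a constant $c_*>0$ such that, for every $m\ge0$ and every $Q>0$,
$$c_*p_j\le g_{j+m}\quad\text{for all large $j$ that satisfy }p_{j-1}\le Qp_j .\tag{15}$$

*Necessity in (i).* Take $Q=2C_K$ and put $q_j=p_j/g_j$. Let $j$ be large. If $p_{j-1}>Qp_j$, then $(\mathcal K2)$ gives $q_j\le q_{j-1}/2$. Otherwise (15) and $(\mathcal K2)$ give $q_j\le2^{-m}/c_*$. Hence $\limsup q_j\le2^{-m}/c_*$ for every $m$, so $q_j\to0$. For $r\in[2^j,2^{j+1}]$ we have $\bar F(r)/|\kappa'(r)|\le C_Kq_j$, which proves the claim.

*Necessity in (ii).* Take $m=0$ and $Q=2^{d+2}$, and put $v_j=2^{j(d+1)}p_j$. The same two cases show that, for large $j$,
$$v_j\le\tfrac12v_{j-1}+c_*^{-1}2^{j(d+1)}g_j .$$
The last term is summable, by (4) and the integrability of $K$. Hence $\sum v_j<\infty$, which is equivalent to $\mathbb E|X|^{d+1}<\infty$.

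*Sufficiency in (ii).* Suppose that $\sum v_j<\infty$. Choose $w_j>0$ with $\sum w_j<\infty$ and $w_j/v_j\to\infty$. Put
$$\zeta(t)=t^{-1}(1+t)^{-d-1},\qquad G(r)=\sum_{j\ge0}w_j2^{-j(d+1)}\zeta(2^{-j}r)\quad(r\ge1).$$
The function $G$ is decreasing and of class $\mathcal C^1$, with bounded derivative. It inherits from $\zeta$ the inequalities $2G(2r)\le G(r)\le2^{d+2}G(2r)$. Moreover,
$$\int_1^\infty r^dG(r)\,dr\le\sum_jw_j\int_0^\infty t^d\zeta(t)\,dt<\infty .$$
Extend $G$ to a $\mathcal C^1$ function on $[0,\infty)$ that is positive on $(0,\infty)$ and proportional to $r$ near $0$. With a suitable normalizing constant, $\kappa(r)=c\int_r^\infty G$ defines a kernel that satisfies $(\mathcal K1)$ and $(\mathcal K2)$. For $r\in[2^j,2^{j+1}]$,
$$G(r)\ge\zeta(2)\,(w_j/v_j)\,\bar F(r).$$
Thus $\bar F(r)=o(|\kappa'(r)|)$, and (i) applies. $\square$

### A.5. Proof of Proposition 3

We may take $\varepsilon$ small. By Proposition 1, it suffices to prove (13) for
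$$I_n=\big[n^{-1/(d+2)},\,n^{-1/(d+2+\nu)-\varepsilon}\big].$$
For $H\in I_n$, put
$$\rho=n^{-\varepsilon},\qquad\tau=\max\big(H^\nu\rho^{-d-\nu},\,(nH^d)^{-1}\big).$$
Then $\tau\ge1/n$, and $\tau\to0$ uniformly in $H$. Choose $z$ with $f(z)=\tau$.

By (8) and $(\mathcal T_\infty)$, $f$ decays faster than every power, so $|z|\le n^{o(1)}$. It follows that $|\nabla\log f|\le1/\rho$ on $B(z,2\rho)$ for large $n$. On this ball, $f\asymp\tau$ and $|\nabla f|\lesssim\tau/\rho$. By (6), $f_{8H}(z)\lesssim\tau+H^\nu\rho^{-d-\nu}\lesssim\tau$. Finally, since $H/\rho\le n^{-1/(d+2+\nu)}$,
$$1\le\sigma^2=\max\big(n(H/\rho)^{d+\nu},1\big)\le(\rho/H)^2 .$$
Conditions (a) and (b′) of Lemma 2 hold, which proves the first assertion. The second follows by taking $\nu$ large and using Proposition 2(ii) with $b(h)\gtrsim\min(1,h^2)$. $\square$

### A.6. Proof of Theorem 2

Put $D=d+1+\nu$, $R_n=\max_i|X_i|$ and $f^*(r)=\sup_{|y|\ge r/2}f(y)$. Let $R$ and $h_0$ be as in Appendix A.4.

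**Lemma 4.** *Let $K=K^{(\nu)}$ with $\nu>0$, and assume $(\mathcal H1)$–$(\mathcal H4)$. There is a constant $C_2\ge1$ such that the following holds on $\Omega_n$. If $h\le h_0$, if $nh^{d+4}\ge C_2\ell$, and if for all $r\in[R,R_n]$*
$$n(h/r)^D\ge C_2\ell\qquad\text{and}\qquad n(h/r)^{D+1}\max\Big(1,\frac{h^\nu r^{-d-\nu}}{f^*(r)}\Big)\ge C_2\ell,\tag{16}$$
*then $N(\hat f_h)\le N(f)$.*

*Proof.* For a unit vector $e$,
$$\partial_eK(v)=-(e\cdot v)\,\kappa_1(|v|),\qquad\partial_e^2K(v)=-\kappa_1(|v|)+(e\cdot v)^2\kappa_2(|v|),$$
where $\kappa_j(t)$ is a positive multiple of $(1+t^2)^{-j-(d+\nu)/2}$. For $j=1,2$,
$$(e\cdot v)_+^j\,\kappa_j(|v|)=\int_0^\infty\!\!\int_0^s\mathbf 1\{|v|<s,\ e\cdot v>t\}\;jt^{j-1}\,dt\;|\kappa_j'(s)|\,ds .$$
Thus $\partial_eK$ and $\partial_e^2K$ are signed sums of at most three integrable $\mathcal C$-mixtures, whose masses and integrals do not depend on $e$. By (9), on $\Omega_n$ and whenever $nh^d\ge\ell$,
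$$\|\nabla^j(\hat f_h-f_h)\|_\infty\lesssim\sqrt{\ell/(nh^{d+2j})},\qquad j=1,2.\tag{17}$$
For large $C_2$, property (S) then shows that $\hat f_h$ has at most $N(f)$ local maximizers in $\{|x|\le R\}$. It has none with $|x|>R_n$, because every term of $x\cdot\nabla\hat f_h(x)$ is negative there.

It remains to treat $r=|x|\in[R,R_n]$. Put
$$e=x/r,\qquad s=h^\nu r^{-D},\qquad\varphi=\int_{|v|<\delta r/2}K_h(v)f(x-v)\,dv\le f^*(r).$$
We have $s_h(r)\asymp s$. For $|v|<\delta r/2$, we also have $K_h(v)-h^{-d}\kappa(\delta r/h)\gtrsim K_h(v)$, since $\delta r/h\ge1$. Lemma 3 and $(\mathcal H4)$ therefore give
$$-e\cdot\nabla f_h(x)\gtrsim s+\varphi/r.\tag{18}$$
Since $|\kappa'(t)|\lesssim\min(\kappa(t),t^{-D})$, we have $\mathbb E|\kappa'(|x-X|/h)|\lesssim h^d\varphi+(h/r)^D$. Then (9) yields
$$|e\cdot\nabla(\hat f_h-f_h)(x)|\lesssim\sqrt{\frac{\varphi\ell}{nh^{d+2}}}+\sqrt{\frac{s\ell}{nh^{d+1}}}+\frac\ell{nh^{d+1}} .\tag{19}$$
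Because $nh^{d+1}s=n(h/r)^D$, the first condition in (16) bounds the sum of the last two terms by $2s/\sqrt{C_2}$. Because $nh^{d+2}s/r=n(h/r)^{D+1}$, the second condition gives
$$\Big(s+\frac\varphi r\Big)^2\ge\frac{\varphi s}r\max\Big(1,\frac{rs}{f^*(r)}\Big)\ge C_2\,\frac{\varphi\ell}{nh^{d+2}} .$$
The right side of (19) is thus at most $3(s+\varphi/r)/\sqrt{C_2}$. For large $C_2$, comparison with (18) shows that $e\cdot\nabla\hat f_h(x)<0$. $\square$

The conditions of Lemma 4 remain true when $h$ increases up to $h_0$, which justifies Remark 3.

Now let $\nu=2$, so that $D+1=d+4$. Put $\bar r=C\ell^{1/\alpha}$, with $C$ so large that $n\bar F(\bar r)\to0$. Then $R_n\le\bar r$ with probability tending to one. On this event, and for large $n$, the bandwidth $h=\bar r\,(C_2\ell/n)^{1/(d+4)}$ meets all the conditions of Lemma 4. Hence $h_{crit}=O_P(u_n\ell^q)$. Proposition 1 gives $u_n/h_{crit}=O_P(1)$.

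The uniform error bound follows from Proposition 2(i), since $b(h)\lesssim h^2\log(1/h)$ for small $h$. The $L_1$ bound follows from (3) and the inequality $\int\min(f,\varepsilon)\lesssim\varepsilon\bar r^{\,d}+\bar F(\bar r)$.

Since $K^{(2)}$ has a first moment, $\|\nabla f_h-\nabla f\|_\infty\lesssim h$. With (17), this gives
$$\|\nabla\hat f_{crit}-\nabla f\|_\infty=O_P\big(u_n\ell^{\max(q,1/2)}\big).$$
Around the local maximizers $z$ of $f$, choose disjoint closed balls on which $z$ is the only maximizer and $|\nabla f(x)|\ge c|x-z|$. By uniform consistency, with probability tending to one, $\hat f_{crit}$ is larger at the center of each ball than anywhere on its boundary. Hence $N(\hat f_{crit})\ge N(f)$, while $N(\hat f_{crit})\le k$ by (2). Each ball then contains an interior maximizer $\hat z$ of $\hat f_{crit}$, and
$$c|\hat z-z|\le|\nabla f(\hat z)|\le\|\nabla\hat f_{crit}-\nabla f\|_\infty .$$
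Local minimizers are treated in the same way. $\square$

### A.7. Proof of Theorem 3

*Upper bound on $h_{crit}$.* Let $0<\varepsilon<\gamma$, $h=n^{-\gamma+\varepsilon}$ and $\bar r=n^{1/\beta+\varepsilon/2}$. With probability tending to one, $R_n\le\bar r$. Since $\gamma\le\gamma_1$ and $\gamma\le\gamma_3$,
$$nh^{d+4}\ge n^\varepsilon,\qquad n(h/\bar r)^D\ge n^{D\varepsilon/2}.$$
Only the second condition in (16) remains to be checked. If $\beta=\infty$, it follows from $\gamma\le\gamma_2=1/(D+1)$.

If $\beta<\infty$, then $f^*(r)\lesssim r^{-d-\beta}$. It suffices to bound
$$\Psi(r)=n(h/r)^{D+1}\max(1,h^\nu r^{\beta-\nu})$$
from below by a positive power of $n$, for $r\le\bar r$. Let $r_0=h^{-\nu/(\beta-\nu)}$. The function $\Psi$ decreases up to $r_0$ and is monotone afterwards, so $\Psi(r)\ge\min(\Psi(r_0),\Psi(\bar r))$. Now $\Psi(r_0)=nh^{1/\gamma_2}\ge n^{\varepsilon/\gamma_2}$. Since $\bar r^{\,\beta}\ge n$ and $D+1+\nu\le2D$,
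$$\Psi(\bar r)\ge n\,\bar r^{\,\beta}(h/\bar r)^{D+1+\nu}\ge\big(n(h/\bar r)^D\big)^2\ge n^{D\varepsilon}.$$
Lemma 4 gives $\mathbb P(h_{crit}\le n^{-\gamma+\varepsilon})\to1$.

*Lower bound on $h_{crit}$.* We show that $\mathbb P(h_{crit}\ge n^{-\gamma_i-\varepsilon})\to1$ for $i=1,2,3$ and small $\varepsilon>0$. For $i=1$ this follows from Proposition 1, since $\nu>1$. If $\beta=\infty$, Proposition 3 gives the case $i=2$, and this suffices because $\gamma_3>\gamma_2$. So let $\beta<\infty$.

For $i=2$, let $H\in[n^{-1/(d+2)},n^{-\gamma_2}]$ and put
$$r=\min\big(H^{-\nu/(\beta-\nu)},\,(nH^d)^{1/(d+\beta)}\big),\qquad\rho=r/4,\qquad\tau=r^{-d-\beta}.$$
Then $r\to\infty$ uniformly in $H$. Choose $z$ with $|z|=r$. By $(\mathcal T_\beta)$, $f\asymp\tau$ and $|\nabla f|\lesssim\tau/\rho$ on $B(z,2\rho)$. By (6) and the choice of $r$,
$$f_{8H}(z)\lesssim\tau+H^\nu r^{-d-\nu}\lesssim\tau,\qquad\sigma^2\ge1 .$$
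If the minimum defining $r$ is its second term, then $\sigma=1$. Otherwise $\sigma^2(H/r)^2=nH^{1/\gamma_2}\le1$. In both cases (a) and (b′) hold, and (13) and Proposition 1 give the claim.

For $i=3$, apply (10) with $H=n^{-\gamma_3-\varepsilon}$ and $r=n^{1/\beta-\varepsilon/2}$. Its three terms have orders $n^{-\beta\varepsilon/2}$, $n^{-D\varepsilon/2}$ and $n^{(\beta+d)\varepsilon/2-d/\beta}$. All three tend to $0$ when $\varepsilon$ is small.

*The error.* We now know that $b(h_{crit})=n^{-\gamma\min(\nu,2)+o_P(1)}$. Since $\gamma\le1/(d+4)$, we have $(1-d\gamma)/2\ge2\gamma$ and $2\gamma<1/2$. The two parts of Proposition 2 therefore give matching bounds. $\square$

### A.8. Proof of Theorem 4

Write $u=u_n$. We use the inequalities
$$b(1/t)\ge\int_{|v|\ge t}K(v)\,dv\gtrsim t^d\kappa(2t).\tag{20}$$
For the normal density, if $|z|\ge1$, $\rho=1/|z|$ and $\tau=f(z)$, then
$$f\asymp\tau\quad\text{and}\quad|\nabla f|\lesssim\tau/\rho\qquad\text{on }B(z,2\rho).\tag{21}$$

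*Part (i), upper bound on $\kappa$.* By Proposition 2(ii), $b(h_{crit})=O_P(u^{2-\varepsilon})$ for every $\varepsilon>0$. The first part of Proposition 1 then gives $b(n^{-1/(d+2)})=O(u^{2-\varepsilon})$. Since $2(d+2)/(d+4)>1$, it follows from (20) that $K$ has a finite first moment.

The second part of Proposition 1 now applies. It gives $b(cu)=O(u^{2-\varepsilon})$ for some $c>0$ and every $\varepsilon>0$. By monotonicity and (20), $\kappa(t)\le t^{-d-2+o(1)}$. Since $b(h)\gtrsim\min(1,h^2)$, we also obtain
$$\mathbb P\big(u^{1+\eta}\le h_{crit}\le u^{1-\eta}\big)\to1\qquad\text{for every }\eta\in(0,1).\tag{22}$$

*Part (i), lower bound on $\kappa$.* Suppose that $\kappa(t_m)\le t_m^{-d-2-\varepsilon}$ for some $\varepsilon>0$ and some sequence $t_m\to\infty$. Let $\eta>0$ be small, and choose sample sizes $n=n_m$ with $t_m\le u^{-1+2\eta}\le2t_m$. Put $\tau=u^{2+(d+3)\eta}$, choose $z$ with $f(z)=\tau$, and let $\rho=1/|z|\asymp\ell^{-1/2}$. For $H\in[u^{1+\eta},u^{1-\eta}]$ and large $m$,
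$$\sigma^2\ge u^{-2+(2d+3)\eta}\ge1,\qquad\sigma^2H^2\le u^\eta\le\rho^2,\qquad\rho/(4H)\ge t_m .$$
The last inequality gives
$$H^{-d}\kappa\big(\rho/(4H)\big)\lesssim u^{-d(1+\eta)+(1-2\eta)(d+2+\varepsilon)}\le\tau,$$
provided that $(4d+7+2\varepsilon)\eta\le\varepsilon$. By (6) and (21), conditions (a) and (b′) of Lemma 2 hold. Along the sequence $n_m$, (13) then contradicts (22).

*Part (ii).* Suppose that the error is $O_P(u^2)$. The argument for the upper bound on $\kappa$ now applies with $\varepsilon=0$. It shows that $\kappa(t)\lesssim t^{-d-2}$ and that both $h_{crit}/u$ and $u/h_{crit}$ are bounded in probability. So finitely many intervals $[\lambda u,2\lambda u]$, with fixed values of $\lambda>0$, together contain $h_{crit}$ with probability at least $1/2$ for large $n$. We show that each of them has vanishing probability.

Let $H=\lambda u$. Choose $z$ with $r=|z|\asymp\sqrt\ell$ and $r^2f(z)=u^2$. Put $\tau=f(z)=u^2/r^2$ and $\rho=1/r$. Then
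$$\sigma^2=\lambda^{d+2}(\rho/H)^2\to\infty .$$
We have $K_{8H}(v)\lesssim H^2|v|^{-d-2}$. Splitting the integral that defines $f_{8H}(z)$ at $|y-z|=2\rho$ and at $|y-z|=r/2$ gives
$$f_{8H}(z)\lesssim\tau+H^2r^{d+2}\bar F(r/2)+H^2r^{-d-2}=O(\tau),$$
because $\bar F(r/2)$ decays faster than every power of $r$. With (21), conditions (a) and (b′) hold for a constant $C_1$ that depends on $\lambda$. Lemma 2 gives $\mathbb P(h_{crit}\in[H,2H])\to0$, a contradiction. $\square$
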